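\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\qrat}{\mathsf{QRAT}}
\newcommand{\qratp}{\mathsf{QRAT}^{+}}
\newcommand{\qiorp}{\mathsf{QIOR}^{+}}
\newcommand{\at}{\mathsf{AT}}
\newcommand{\qat}{\mathsf{QAT}}
\newcommand{\OC}{\mathsf{OC}}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\cert}{\mathcal{S}}

\begin{document}

\title{The Price of $\qratp$: Validating Extracted Skolem Functions Takes Extended Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lonsing and Egly strengthened the $\qrat$ proof system for quantified Boolean
formulas (QBFs) to $\qratp$ by admitting universal reduction in unit
propagation. The same standard procedure extracts Skolem function certificates
from proofs in both systems, and such certificates are usually validated by a
SAT solver. We show that the two systems differ exponentially at this last
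stage. Certificates extracted from $\qrat$ proofs have polynomial-size
validations in resolution. For $\qratp$, a propositional proof system closed
under projections has polynomial-size validations if and only if it simulates
extended resolution. In particular, there are QBFs with four quantifier blocks
and $O(N)$ variables and clauses that $\qratp$ clause and literal elimination
can solve, while every elimination order that solves them yields a certificate
requiring $2^{\Omega(N)}$ resolution steps. If cofactors may be added to the
certificate, then proofs of size $s$ with $k$ universal blocks admit resolution
validations of size $s^{O(k)}$. The exponent must grow linearly in $k$, even
when all Skolem functions are conjunctions of at most three literals.
\end{abstract}


\section{Introduction}

Applications of quantified Boolean formulas (QBFs) often require a
\emph{certificate} for a true formula, that is, a circuit computing Skolem
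functions. To obtain a guarantee that is independent of the QBF tools, the
certificate is \emph{validated}: a SAT solver shows that no input makes the
circuit falsify a clause. This is a coNP-complete task in general, but
certificates that come from proofs can be much easier. Peitl, Slivovsky, and
Szeider~\cite{PSS18} showed how to generate resolution-based validations of
QCDCL certificates in polynomial time.

Certificates for preprocessing were studied by Janota, Grigore, and
Marques-Silva~\cite{JGM13}, who pointed out the cost of checking them. The
$\qrat$ system of Heule, Seidl, and Biere provides a uniform proof format for
preprocessing, together with an extraction procedure~\cite{HSB14,HSB17} on which
complete workflows have been built~\cite{FHSB17}.

Lonsing and Egly~\cite{LE18} obtained the system $\qratp$ by replacing the
propositional unit propagation in $\qrat$ with QBF unit propagation on an
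abstraction of the prefix. They observed that the extraction procedure needs no
change, concluded that $\qratp$ fits into the existing workflows, and proposed
to implement such a workflow. Chew and Clymo~\cite{CC19} later proved that
$\qrat$ and $\qratp$ are polynomially equivalent as refutation systems. These
results suggest that the stronger redundancy property comes at no cost.

We show that there is a cost on true formulas, and we determine it.
(1)~Certificates extracted from $\qrat$ proofs have polynomial-size validations
in \emph{resolution}, and those from $\qratp$ proofs in \emph{extended
resolution} (ER). (2)~The second bound is \emph{optimal}: every proof system
that is closed under projections and validates $\qratp$ certificates in
polynomial size simulates ER. (3)~For resolution we obtain a \emph{lower bound
of $2^{\Omega(N)}$} on QBFs with $O(N)$ variables and clauses. These QBFs have
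four quantifier blocks, which is the minimum possible, and can be solved by
clause elimination with a single step beyond $\qrat$. The bound holds for
\emph{every successful order} of $\qratp$ clause and literal elimination, the
rules used by the preprocessor of~\cite{LE18,LE19}. (4)~If cofactors may be
added to the certificate, then the worst-case size of a resolution validation is
a polynomial whose \emph{degree is linear in the number of quantifier blocks}.
All these results concern the validation of certificates. A $\qratp$ proof
itself can still be checked in polynomial time.

Two known ideas underlie our constructions. Within a certificate, universal
reduction acts as substitution of constants, and Frege systems with substitution
are equivalent to extended Frege~\cite{KP89}, even if only constants are
substituted~\cite{Buss95}. Further, Yolcu and Heule~\cite{YH23} separated
propositional redundancy systems by planting guarded extension variables in a
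formula. We use a universal variable as a guard and add clauses that prevent
every elimination order from removing it.


\section{Preliminaries}

A QBF $\phi = \Pi.\psi$ consists of a prefix $\Pi = Q_1B_1 \ldots Q_nB_n$ with
alternating quantifiers and $Q_n = \exists$, and a CNF $\psi$ without
tautological clauses. Literals over $B_j$ have \emph{level} $j$. The prefix
stays fixed during a proof, so it may contain variables that do not occur in
$\psi$. A \emph{model} assigns to each existential variable a Skolem function of
the universal variables of smaller level, such that every \emph{path} satisfies
$\psi$. Here a path is an assignment to the universal variables, extended by the
values of these functions. A clause is \emph{implied} by $\phi$ if it is true on
every path of every model.

Resolution derivations may use weakening and tautological axioms, which do not
shorten refutations. An \emph{ER refutation} of a CNF $G$ first introduces new
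variables $y \leftrightarrow a \wedge b$, where $a,b$ are non-complementary
literals over earlier variables, by the \emph{extension clauses}
$(\bar y \vee a)$, $(\bar y \vee b)$, $(y \vee \bar a \vee \bar b)$. It then
derives distinct non-tautological resolvents, ending with the empty clause. Its
\emph{length} counts all clauses, including those of $G$. In upper bounds we
also introduce conjunctions and disjunctions of unbounded fan-in, which changes
sizes only polynomially.

A \emph{projection} maps variables to literals or to the constants $0,1$. A CNF
$F$ \emph{projects to} $G$ if some projection turns every clause of $F$ into a
satisfied clause, a tautology, or a clause of $G$. A refutation system is
\emph{closed under projections} if in this case every refutation of $F$ yields
one of $G$ with polynomial overhead. Resolution has this property with no
increase in the number of lines. A system \emph{simulates} ER if its shortest
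refutations are at most polynomially larger than those of ER.

Our hard formulas are Tseitin formulas. Given a graph with a bit at each vertex,
where the bits have odd sum, the Tseitin formula has a variable for each edge.
The \emph{constraint} of a vertex states that the incident edges sum to its bit
modulo~2. For a 3-regular graph this is an unsatisfiable 3-CNF with four clauses
per vertex and no pure literals. The next lemma, proved in the appendix,
provides graphs for which ER refutations have linear length.

\begin{lemma}
\label{lem:tseitin}
For each $N = 6 \cdot 2^i$ with $i \geq 1$ there is a Tseitin formula $G_N$ on a
3-regular expander with $N$ vertices such that the following hold.
\begin{enumerate}
\item[(a)] $G_N$ has an ER refutation $\pi_N$ of length $O(N)$ with at least $N$
extension variables.
\item[(b)] Let $F$ be a CNF of width at most four with $O(N)$ variables, each of
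which names a Boolean function of at most three edge variables. Suppose that,
under this reading, each clause of $F$ follows from the constraint of a single
vertex. Then every resolution refutation of $F$ has $2^{\Omega(N)}$ lines. This
applies in particular to $F = G_N$.
\end{enumerate}
\end{lemma}


\section{Certificates from $\qrat$ and $\qratp$ Proofs}

We recall the two proof systems and their common extraction procedure.

\begin{definition}[\cite{HSB17}]
The \emph{outer clause} $\OC(D,z)$ of a clause $D$ on $z \in D$ consists of the
other literals of $D$ whose level is at most that of $z$.\footnote{One may also
order each block and omit the literals that follow $z$ in its block. Our proofs
remain valid if extension variables are placed last in their block, in the order
of their introduction.} A \emph{partner} of a clause $C$ on $l \in C$ is a
clause $D$ of the formula with $\bar l \in D$. Their \emph{outer resolvent} is
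$(C \setminus \{l\}) \cup \OC(D,\bar l)$.
\end{definition}

\begin{definition}[\cite{HSB17,LE18}]
A clause $R$ has $\at$ with respect to $\Pi.\psi$ if, after all literals of $R$
are set to false, unit propagation on $\psi$ reaches a conflict. It has $\qat$
if the following stronger propagation reaches a conflict. Let $j$ be the largest
level in $R$, or $0$ if $R$ is empty, and regard all variables of level at most
$j$ as existential. From a clause that is not yet satisfied, drop the false
literals, and then every universal literal whose level exceeds those of all
remaining existential literals (\emph{universal reduction}). If one literal
remains, set it to true. If none remains, report a conflict. Tautologies have
both properties.
\end{definition}

\begin{definition}[\cite{HSB17,LE18}]
A clause $C$ has $\qrat$, $\qratp$, or $\qiorp$ on $l \in C$ with respect to
$\phi$ if all its outer resolvents on $l$ have $\at$, have $\qat$, or are
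implied by $\phi$, respectively.
\end{definition}

For a clause of the current formula, these properties always refer to the
formula without that clause. Clauses with $\qat$ are
implied~\cite[Lemma~4]{LE18}. If $C$ has $\qiorp$ on $l$, then deleting $C$ (for
existential $l$) or removing $l$ from $C$ (for universal $l$) preserves the
truth value of the QBF~\cite[Theorems~3 and~4]{LE18}.

\begin{definition}[proofs]
\label{def:proofs}
A \emph{$\qratp$ proof} of a true QBF rewrites its CNF to the empty formula by
steps of three kinds:
\begin{enumerate}
\item delete a clause that has $\qat$;
\item delete a clause that has $\qratp$ on an existential literal, the
\emph{pivot};
\item add a non-tautological clause, or remove a literal from a clause.
\end{enumerate}
The prefix of the proof may have new existential variables in any position. The
\emph{size} of the proof is the total size of its formulas. In an
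\emph{elimination proof} there are no new variables, and the third kind of step
only removes universal literals, either by universal reduction or because the
clause has $\qratp$ on them.

Replacing $\qat$ and $\qratp$ by $\at$ and $\qrat$ defines \emph{$\qrat$
(elimination) proofs}. Replacing them by implication and $\qiorp$ defines
\emph{$\qiorp$ elimination proofs}.
\end{definition}

Steps of the third kind only strengthen the formula, so a proof of truth need
not check them. They cover clause addition and extended universal reduction.
Elimination proofs describe the runs in which a preprocessor with the rules
of~\cite{LE18,LE19} solves a true formula.

The extraction procedure reads a proof backwards. For each step of the second
kind, it sets the pivot to true whenever the outer clauses of all partners are
true. We use its basic form.

\begin{definition}[certificate, cf.~\cite{HSB14,HSB17}]
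\label{def:cert}
Let $\psi = \psi_m, \ldots, \psi_0 = \emptyset$ be the formulas of a proof. Its
\emph{certificate} $\cert$ is a circuit whose inputs are the universal
variables. Each literal $z$ has \emph{versions} $z^0,\ldots,z^m$, which are
literals over the inputs and gates. Complementary literals have complementary
versions. Initially $x^0 := x$ for universal $x$, and $e^0$ is a gate with
constant value $0$ for existential $e$. If $\psi_{i-1}$ arises from $\psi_i$ by
a deletion with pivot $l$, then $\cert$ has the gates
\[
o_D := \bigvee_{z \in \OC(D,\bar l)} z^{i-1}, \qquad
g := \bigwedge_{D} o_D, \qquad
l^i := l^{i-1} \vee g,
\]
where $D$ ranges over the partners in $\psi_{i-1}$. In all other cases
$z^i := z^{i-1}$. For a clause $C$ we write $C^i := \{z^i \mid z \in C\}$.
\end{definition}

\begin{example}
In $\forall x \exists t.\,(\bar t \vee x) \wedge (t \vee \bar x)$, delete the
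second clause with pivot $t$ and then the first with pivot $\bar t$. Reading
backwards gives $t^0 = 0$, then $\bar t^{\,1} = \bar t^{\,0} \vee 1$, and
finally $t^2 = t^1 \vee x$. Thus $t^2$ computes $x$.
\end{example}

\begin{definition}[validation]
Let $\Def(\cert)$ consist of the usual defining clauses of all gates. For
instance, $o := z_1 \vee \ldots \vee z_w$ contributes
$(\bar o \vee z_1 \vee \ldots \vee z_w)$ and all $(\bar z_j \vee o)$. For
$C \in \psi$ let $\Val(\cert,C) := \Def(\cert) \wedge \bigwedge_{z \in C}
\bar z^{\,m}$. A \emph{validation} of $\cert$ consists of refutations of
$\Val(\cert,C)$ for all $C \in \psi$.
\end{definition}

In practice these checks are often combined in one SAT call, with selector
variables choosing the falsified clause. The combined formula projects to each
$\Val(\cert,C)$, and separate resolution or ER refutations can be merged into
one. Hence our bounds apply to it as well. Resolution lower bounds also bound
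the running time of plain clause learning SAT solvers~\cite{BKS04}.


\section{Validation by Resolution and Extended Resolution}
\label{sec:upper}

We first identify the inference that $\qratp$ adds to the reasoning about a
certificate. The \emph{support} of a gate is the set of inputs from which it can
be reached. An input is its own support, and the support of a clause is the
union of the supports of its variables. By induction on
Definition~\ref{def:cert}, the support of a version of an existential variable
$e$ contains only inputs of smaller level than $e$.

\begin{definition}[reduction]
A \emph{reduction at level $j$} derives a clause $L$ from $L \vee M$, provided
that the support of $L$ contains only inputs of level at most $j$, and $M$ is a
non-empty, non-tautological clause of input literals of level greater than $j$.
\end{definition}

If $L \vee M$ is true for all inputs, then so is $L$, since $M$ can be falsified
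without affecting $L$. The first half of the next proof replays propagation by
resolution and reduction, as in the simulation of Chew and Clymo~\cite{CC19}.

\begin{lemma}
\label{lem:replay}
Let $\cert$ be the certificate of a $\qratp$ proof of size $s$. All clauses
$C^m$ with $C \in \psi$ can be derived from $\Def(\cert)$ in size $s^{O(1)}$ by
resolution and reduction. For a $\qrat$ proof, no reduction is needed.
\end{lemma}
\begin{proof}
We derive $C^i$ for all $C \in \psi_i$ by induction on $i$. There is nothing to
do for $i=0$. Assume that the claim holds for $i-1$.

First let $R$ have $\qat$ with respect to $\Pi.\psi_{i-1}$, and let $j$ be its
largest level. We derive $R^{i-1}$, and may assume that $R$ is not a tautology.
For each propagated literal $z$, in order, we derive $(R \vee z)^{i-1}$. The
clause that propagates $z$ consists of $z$, literals of $R$, complements of
earlier propagated literals, and a set $M$ dropped by universal reduction.
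Resolution with the earlier clauses gives $(R \vee z)^{i-1} \vee M$. All levels
in $M$ exceed both $j$ and the level of $z$, so a reduction removes $M$ if it is
non-empty. The same argument for the conflict clause gives $R^{i-1}$. If $R$ has
$\at$, then we use ordinary propagation and every $M$ is empty.

This settles steps of the first kind. Steps of the third kind need only
weakening. So consider the deletion of $C = C_0 \vee l$ with pivot $l$. For each
partner $D$ we derive version $i-1$ of the outer resolvent, and from it
$C_0^{i-1} \vee o_D$. The definition of $g$ yields $C_0^{i-1} \vee g$, and that
of $l^i$ yields $C^i$.

It remains to update the clauses $D \in \psi_{i-1}$ that contain $l$ or
$\bar l$. If $l \in D$, resolve $D^{i-1}$ with $(\bar l^{\,i-1} \vee l^i)$. If
$\bar l \in D$, resolve it with $(\bar l^{\,i} \vee l^{i-1} \vee g)$ to obtain
$D^i \vee g$. Then resolve with $(\bar g \vee o_D)$ and
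$(\bar o_D \vee \OC(D,\bar l)^{i-1})$. The result is $D^i$, because the literals
of the outer clause keep their versions. \qed
\end{proof}

\begin{example}
The clause $(e)$ has $\qat$ with respect to
$\exists e \forall u \exists y.\,(e \vee y) \wedge (\bar y \vee u)$. The replay
derives $e \vee u$ and reduces $u$. Resolution on the two clauses cannot replace
this reduction, since $e=0$, $u=y=1$ satisfies both. The argument for $(e)$ has
to consider the certificate on a second input, with $u=0$.
\end{example}

ER can evaluate the certificate on such further inputs. For part~(b) below we
adapt the simulation of substitution by extension~\cite{KP89}.

\begin{theorem}
\label{thm:upper}
Let $\cert$ be the certificate of a $\qratp$ proof of size $s$.
\begin{enumerate}
\item[(a)] If the proof is a $\qrat$ proof, or if its prefix has at most one
universal block, then $\cert$ has a resolution validation of size $s^{O(1)}$.
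\item[(b)] In every case, $\cert$ has an ER validation of size $s^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the derivation of Lemma~\ref{lem:replay}. It suffices to remove its
reductions.

(a) A $\qrat$ proof gives rise to none. With one universal block, the conclusion
$L$ of a reduction has empty support. Unit resolution derives the constant
values of its gates. Since $L$ is true, it is a weakening of one of these units.

(b) Let reduction number $\nu$ derive $L_\nu$ from $L_\nu \vee M_\nu$, for
$1 \leq \nu \leq c$. By extension we define copies
$\cert_c := \cert, \cert_{c-1}, \ldots, \cert_0$ of the circuit. Given
$\cert_\nu$, let $b_\nu$ be the value of $L_\nu$ in $\cert_\nu$. In
$\cert_{\nu-1}$, each input literal $z \in M_\nu$ is defined as the conjunction
of $b_\nu$ and the literal $z$ of $\cert_\nu$. The two copies share all other
inputs, and all gates whose support avoids the variables of $M_\nu$. The
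remaining gates are copied.

We show by induction on $\nu$ that all lines before reduction $\nu+1$ (all
lines, if $\nu = c$) can be derived for $\cert_\nu$. For $\nu=0$ these lines use
only resolution. For $\nu>0$ we have $L_\nu \vee M_\nu$ for $\cert_{\nu-1}$.
Each of its literals implies $b_\nu$ by a defining clause, since $L_\nu$ is
shared. We thus derive the unit $b_\nu$, and hence $L_\nu$. Given $b_\nu$, the
corresponding inputs of the two copies are equivalent. We derive the equivalence
of corresponding gates in topological order, transfer all earlier lines to
$\cert_\nu$, and continue by resolution up to the next reduction. There are
polynomially many stages, each of polynomial size. \qed
\end{proof}


\section{Exemplifying the Cost of $\qratp$}
\label{sec:four}

We now show that ER is necessary, already for elimination proofs with two
universal blocks. Let $G$ be an unsatisfiable CNF over variables $X$ that has no
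empty clause, no tautology, and no pure literal. Let $\pi$ be an ER refutation
of $G$ with extension variables $Y$. We use a set $X'$ of copies of the
variables in $X$. A prime on a literal or clause replaces $X$ by $X'$ and leaves
$Y$ unchanged.

\begin{definition}
\label{def:phi}
Let $T := \{t_D \mid D \in G\}$ and $K := \bigvee_{D \in G} t_D$. The QBF
$\Phi(G,\pi)$ has the prefix
\[
\forall X \;\; \exists\, T \cup \{q\} \;\; \forall u \;\;
\exists\, \{r,p\} \cup X' \cup Y
\]
and the following clauses, where groups (4) and (6) follow the order of $\pi$.
\begin{center}
\begin{tabular}{l@{\quad}l@{\qquad}l}
(1) & $A_{D,l} := (\bar t_D \vee \bar l)$ & for $D \in G$ and $l \in D$\\
(2) & $P_1 := (\bar u \vee r)$, \ $P_2 := (q \vee \bar r)$ & \\
(3) & $I_l := (\bar q \vee u \vee \bar l \vee l')$ & for literals $l$ over $X$\\
(4) & $(K \vee \bar p)$, then $(K \vee E')$ & for extension clauses $E$ of $\pi$\\
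(5) & $(K \vee \bar q \vee u \vee D')$ & for $D \in G$\\
(6) & $(K \vee \bar q \vee u \vee p \vee L')$ & for resolvents $L$ of $\pi$\\
(7) & $K$ &
\end{tabular}
\end{center}
The clauses of groups (4)--(7) are called \emph{long}.
\end{definition}

Groups (1) and (7) ask the existential player to name a falsified clause of $G$.
Groups (4)--(6) show by means of $\pi$ that this is possible. They argue about
the copy $X'$, which group (3) ties to $X$ only when $u=0$. Group (2) will
prevent the removal of this guard.

\begin{proposition}
\label{prop:solve}
$\Phi(G,\pi)$ has a $\qratp$ elimination proof that only deletes clauses, and in
which all steps but the first are valid in $\qrat$.
\end{proposition}
\begin{proof}
We delete the clauses from last to first. Thus we must show that each clause is
redundant with respect to those listed before it.

The clauses $A_{D,l}$, $P_1$, $P_2$, and $(K \vee \bar p)$ have no earlier
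partner on $\bar t_D$, $r$, $q$, and $\bar p$, respectively. For $x \in X$, list
$I_x$ before $I_{\bar x}$. Then $I_x$ has no partner on $x'$, and the only outer
resolvent of $I_{\bar x}$ on $\bar x'$ contains $x$ and $\bar x$. The first two
extension clauses for $y$ have no partner on $\bar y$, and both outer resolvents
of the third on $y$ are tautologies.

The clause for $D$ in group (5) has $\qrat$ on $t_D$. Its partners are the
clauses $A_{D,l}$, and the outer resolvent with $A_{D,l}$ contains $I_l$. A
clause of group (6) has $\at$: once it is falsified, the clauses that represent
the two premises of $L$ lead to a conflict.

Finally, $K$ has $\qat$. Its level is 2, so $u$ stays universal. Falsifying $K$
propagates $\bar p$. The clause of group (6) for the empty resolvent becomes
$(\bar q \vee u)$ and propagates $\bar q$ by universal reduction. Then $P_2$
propagates $\bar r$, and $P_1$ reduces to the empty clause. \qed
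\end{proof}

Deletion by $\qat$ is a separate rule in~\cite{LE19}, but
Proposition~\ref{prop:solve} does not depend on it. The clauses of groups (6)
and (7) can also be deleted with any pivot $t_D$. Indeed, falsifying the outer
resolvent with $A_{D,l}$ propagates $\bar t_D$, and the largest level does not
change.

The elimination rules are not confluent, so other orders may get stuck or
produce different certificates. The next lemma restricts all orders at once. A
clause keeps its name when it loses universal literals, and it is \emph{intact}
if it is present and has lost none.

\begin{lemma}
\label{lem:invariant}
Every formula in a $\qiorp$ elimination proof of $\Phi(G,\pi)$ has the following
properties.
\begin{enumerate}
\item[(i)] If a long clause is present, then all clauses $A_{D,l}$ are intact.
\item[(ii)] If a clause $I_l$ is present, then it contains $u$, and $P_1$ and
$P_2$ are intact.
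\end{enumerate}
\end{lemma}
\begin{proof}
Both properties hold initially. Assume that they hold for the current formula
$\phi$. This formula is true, by Proposition~\ref{prop:solve} and because all
steps preserve truth values.

Take any model of $\phi$ and change it as follows. Set $q := r := 1$. If a long
clause is present, let $t_D$ be true exactly when $D$ is false. Otherwise set
all $t_D := 0$. The result $\mathcal{M}$ is again a model. The clauses $A_{D,l}$
hold by~(i), and any long clauses hold because $G$ is unsatisfiable and so $K$
is true. The clauses $P_1$ and $P_2$ hold by the choice of $q$ and $r$. If some
$I_l$ is present, then $P_1$ and $P_2$ are intact and force $q=1$ for $u=1$. As
$q$ does not depend on $u$, it was already true on all paths, and the clauses of
group (3) are unaffected.

To exclude a step on a clause $C$, we change $\mathcal{M}$ to a model of $\phi$
without $C$ and exhibit a path that falsifies a clause which the step requires
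to be implied. Universal reduction never applies to groups (1)--(3), since each
of their universal literals is accompanied by an existential literal of larger
level.

\smallskip\noindent\emph{Property (i).}
Let a long clause $W$ be present and let $C = A_{D,l}$. Choose an assignment
$\xi$ to $X$ under which $l$ is the only true literal of $D$. At $\xi$, set
$t_D := 1$ and all other variables of $T$ to $0$. All clauses except $C$ remain
satisfied. A path through $\xi$ falsifies $C$, so $C$ is not implied. It also
falsifies the outer resolvent with $W$ on $\bar t_D$, which is contained in
$\bar l \vee (K \setminus \{t_D\}) \vee \bar q$. Hence $C$ cannot be deleted.
Since $l$ is not pure, some $E \in G$ contains $\bar l$. The outer resolvent of
$C$ with $A_{E,\bar l}$ on $\bar l$ is $(\bar t_D)$, which is false on the same
path. Hence $\bar l$ cannot be removed from $C$.

\smallskip\noindent\emph{Property (ii).}
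Let $I_l$ be present, and consider a path on which $l$ is true and $u=1$. Four
steps have to be excluded.
\begin{itemize}
\item \emph{Deleting $P_1$.} Set $q := r := 0$. The path falsifies $P_1$ and its
outer resolvent $(\bar u \vee q)$ with $P_2$ on $r$.
\item \emph{Removing $\bar u$ from $P_1$.} Set $r := 0$. The path falsifies the
outer resolvent with $I_l$, which is contained in $(r \vee \bar q \vee \bar l)$.
\item \emph{Deleting $P_2$.} Set $q := 0$. The path falsifies $P_2$, its outer
resolvent $(q \vee \bar u)$ with $P_1$ on $\bar r$, and its outer resolvent with
$I_l$ on $q$, which is contained in $(\bar r \vee \bar l)$.
\item \emph{Removing $u$ from $I_l$.} Make $l'$ false whenever $u=1$. The path
falsifies the outer resolvent $I_l \setminus \{u\}$ with $P_1$.
\end{itemize}
In each case the change to $\mathcal{M}$ leaves all other clauses satisfied. For
group (2) this is immediate, and the values of $T$ take care of group (1) and
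the long clauses. The clauses of group (3) contain $\bar q$ and $u$ and do not
mention $r$, so none of the changes can falsify them. \qed
\end{proof}

\begin{theorem}
\label{thm:project}
Let $\cert$ be the certificate of any $\qiorp$ elimination proof of
$\Phi(G,\pi)$, in particular of any $\qratp$ elimination proof. Then
$\Val(\cert,K)$ projects to $G$.
\end{theorem}
\begin{proof}
Map $u$ to $1$ and each variable of $X$ to itself. We extend this map along
Definition~\ref{def:cert}, so that every version of an existential variable
becomes a constant, and every version of a variable in $T$ becomes $0$. The
initial versions are mapped to $0$. Consider a deletion with a pivot.

Suppose that the pivot is $t_D$. Then the deleted clause is long, so by
Lemma~\ref{lem:invariant}(i) its partners are exactly the intact clauses
$A_{D,l}$ with $l \in D$. Map the gate $o_{A_{D,l}}$ to $\bar l$, and map $g$
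and the new version of $t_D$ to $0$. The defining clause
$(g \vee \bigvee_{l \in D} \bar o_{A_{D,l}})$ becomes $D$. All other defining
clauses of these gates become satisfied or tautological.

For any other pivot, the outer clause of each partner either contains $u$ or has
no literal over $X$. To see this, note that literals over $X$ occur only in
groups (1) and (3). A clause $A_{D,l}$ is a partner only for the pivot $t_D$. A
clause $I_l$ is a partner only for the pivots $q$ and $\bar l'$. With pivot $q$
the deleted clause is $P_2$, so no $I_l$ is present by
Lemma~\ref{lem:invariant}(ii). With pivot $\bar l'$ the outer clause of $I_l$
contains $u$, again by~(ii). Hence all new gates evaluate to constants, and
mapping them to these constants satisfies their defining clauses. If the pivot
is $\bar t_D$, then the version of $t_D$ remains $0$.

Finally, the units $\bar t_D^{\,m}$ of $\Val(\cert,K)$ are satisfied. \qed
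\end{proof}

\begin{corollary}
\label{cor:er}
A refutation system that is closed under projections has validations of size
$s^{O(1)}$ for the certificates of all $\qratp$ proofs of size $s$ if and only
if it simulates ER. The same holds if only elimination proofs of QBFs with four
quantifier blocks are considered.
\end{corollary}
\begin{proof}
One direction is Theorem~\ref{thm:upper}(b). For the other, let $\pi$ be an ER
refutation of a CNF $G$ without the empty clause. We may discard tautologies and
repeatedly satisfy pure literals, since the remaining subset of $G$ has an ER
refutation of polynomially related size. The proof in
Proposition~\ref{prop:solve} has size polynomial in that of $\pi$. By
Theorem~\ref{thm:project}, a short validation of its certificate yields a short
refutation of $G$. \qed
\end{proof}

\begin{corollary}
\label{cor:exp}
The QBF $\Phi(G_N,\pi_N)$ has four quantifier blocks and $O(N)$ variables and
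clauses, and it has a $\qratp$ elimination proof. For every such proof, each
resolution validation of the certificate has $2^{\Omega(N)}$ lines.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:tseitin}, Proposition~\ref{prop:solve}, and
Theorem~\ref{thm:project}. \qed
\end{proof}

The exponent is optimal up to a constant factor, since resolution can evaluate
the certificate on all $2^{O(N)}$ inputs. The number of blocks is optimal by
Theorem~\ref{thm:upper}(a). Moreover, Theorem~\ref{thm:project} covers $\qiorp$,
so the lower bound persists if QBF unit propagation is replaced by any other
sound test for implication.


\section{Impact of the Number of Quantifier Blocks}
\label{sec:blocks}

The certificates of Section~\ref{sec:four} are hard to validate because the
useful gates become constant for $u=1$. This suggests giving the SAT solver
further copies of the certificate in which some inputs are fixed. We determine
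how much this helps.

\begin{definition}[expansion]
For a partial assignment $\rho$ to the inputs, the \emph{cofactor} $\cert|\rho$
is a copy of $\cert$ in which the assigned inputs are replaced by their values.
An \emph{expansion} of $\cert$ is the union of $\cert = \cert|\emptyset$ with
any set of cofactors. The copies of a gate for $\rho$ and $\rho'$ are identified
if $\rho$ and $\rho'$ have the same restriction to its support. A validation of
the expansion may use the defining clauses of all its gates.
\end{definition}

\begin{theorem}
\label{thm:cofactor}
The certificate of a $\qratp$ proof of size $s$ whose prefix has $k \geq 1$
universal blocks has an expansion of size $s^{O(k)}$ with a resolution
validation of size $s^{O(k)}$.
\end{theorem}
\begin{proof}
Take the derivation of Lemma~\ref{lem:replay}, whose reductions remove
$M_1,\ldots,M_c$. For each $\nu$ fix an assignment $\alpha_\nu$ to all inputs
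that falsifies $M_\nu$. Let $\mathcal{R}$ consist of the partial assignments
that, on each universal block, are either undefined or equal to some
$\alpha_\nu$. Then $|\mathcal{R}| \leq (c+1)^k = s^{O(k)}$. We add the cofactors
for all $\rho \in \mathcal{R}$.

For each line $L$, in order, we derive all its copies $L|\rho$ that are not
satisfied by a constant. Defining clauses become defining clauses, and
resolution steps are preserved. Suppose that $L$ follows from $L \vee M_\nu$ by
a reduction at level $j$. Let $\rho' \in \mathcal{R}$ agree with $\rho$ up to
level $j$ and with $\alpha_\nu$ above it. Then $(L \vee M_\nu)|\rho'$ is the
clause $L|\rho$, which has therefore been dealt with already. The copies for
$\rho = \emptyset$ give the validation. \qed
\end{proof}

For a matching lower bound we construct certificates whose gates are so simple
that cofactors add little. The extension variables of $\pi$ now become
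\emph{universal}. Their definitions act as hypotheses, which are discharged
block by block. This follows the simulation of extension by substitution of
constants~\cite{Buss95}.

Let $G$ be a 3-CNF over $X$, without empty or tautological clauses, and let
$\pi$ be an ER refutation of $G$ of length $\ell$ with $h$ extension variables.
For $1 \leq k \leq h$, split these variables, in order, into non-empty groups
$Y_1,\ldots,Y_k$ of size at most $\lceil h/k \rceil$. Let $F_0 := G$. For
$j \geq 1$ let $F_j$ be the set of extension clauses that define $Y_j$, and let
$V_j$ be the set of variables of $F_j$ outside $Y_j$, in some fixed order. Then
$|V_j| \leq 2\lceil h/k \rceil$. For each assignment $\alpha$ to $V_j$ there is
a unique assignment $\beta_\alpha$ to $Y_j$ such that the two together satisfy
$F_j$. We write $\neg\alpha$ for the clause of all literals falsified by
$\alpha$.

\begin{definition}
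Let $T_j := \{t_D \mid D \in F_j\}$, and let $K_j$ be the disjunction of all
variables in $T_0 \cup \ldots \cup T_j$. The QBF $\Lambda(G,\pi,k)$ has the
prefix
\[
\forall X\, \exists T_0\, \forall Y_1\, \exists T_1 \ldots \forall Y_k\, \exists T_k
\]
and the following clauses.
\begin{enumerate}
\item[(1)] $(\bar t_D \vee \bar l)$ for $D \in F_0 \cup \ldots \cup F_k$ and
$l \in D$.
\item[(2)] $(t_D \vee D)$ for $D \in F_0 \cup \ldots \cup F_k$.
\item[(3)] $(K_k \vee L)$ for the resolvents $L$ of $\pi$, in order. The last of
these is $K_k$.
\item[(4)] For $j = k, \ldots, 1$ in turn:
\begin{enumerate}
\item[(a)] $(K_{j-1} \vee \neg\alpha \vee \neg\beta_\alpha)$ for all assignments
$\alpha$ to $V_j$;
\item[(b)] $(K_{j-1} \vee \neg\alpha)$ for all assignments $\alpha$ to $V_j$;
\item[(c)] $(K_{j-1} \vee \neg\gamma)$ for all assignments $\gamma$ to proper
initial segments of $V_j$, by decreasing length. The last of these is $K_{j-1}$.
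\end{enumerate}
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:lambda}
$\Lambda(G,\pi,k)$ has $O(\ell + k \cdot 4^{\lceil h/k \rceil})$ clauses and a
unique model, in which each Skolem function is a conjunction of at most three
literals. Deleting the clauses from last to first is a $\qratp$ elimination
proof. Its certificate has constant depth and fan-in at most three, and the
support of each gate lies within the variables of one clause of
$F_0 \cup \ldots \cup F_k$.
\end{proposition}
\begin{proof}
Again we check each clause against those listed before it. Clauses of group (1)
have no partner on $\bar t_D$. For group (2), all outer resolvents on $t_D$ are
tautologies. The clauses of group (3) have $\at$, because falsifying $K_k$ turns
group (2) into the initial clauses of $\pi$.

A clause of group (4a) has $\at$. Under $\alpha$ and $\beta_\alpha$ every
$D \in F_j$ has a true literal, so group (1) propagates $\bar t_D$ for all
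$t_D \in T_j$, and $K_j$ becomes false. A clause of group (4b) has $\qat$. Its
largest level is that of $T_{j-1}$, so $Y_j$ stays universal, and the
corresponding clause of group (4a) reduces to the empty clause. A clause of
group (4c) is a resolvent of two earlier clauses and hence has $\at$.

Thus the formula is true, and groups (1) and (2) force $t_D$ to be the negation
of $D$. Only these two groups are deleted with a pivot. They cause at most four
updates of $t_D$, each with at most three partners, whose outer clauses are
single input literals over the variables of $D$. \qed
\end{proof}

\begin{theorem}
\label{thm:tight}
There are constants $c,\varepsilon>0$ such that, for all sufficiently large $n$
and all $1 \leq k \leq n$, some QBF with $k+1$ universal blocks has the
following properties.
\begin{enumerate}
\item[(a)] It has a unique model, whose Skolem functions are conjunctions of at
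most three literals.
\item[(b)] It has a $\qratp$ elimination proof of size at most $n^c$ such that
every resolution validation of every expansion of the certificate has at least
$n^{\varepsilon k}$ lines.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $N = 6 \cdot 2^i$ with $k \log_2 n \leq N < 2k \log_2 n$ and consider
$\Lambda(G_N,\pi_N,k)$. By Lemma~\ref{lem:tseitin}(a) we have $k \leq h$,
$\ell = O(N)$, and $\lceil h/k \rceil = O(\log n)$.
Proposition~\ref{prop:lambda} gives (a) and an elimination proof of size at most
$n^c$, with $c$ independent of $k$.

Let $\cert^*$ be any expansion of its certificate. Fix all variables of
$Y_1,\ldots,Y_k$ to $0$. Every input and gate of $\cert^*$ now computes a
function of the edge variables in one of the $O(N)$ clauses of
$F_0 \cup \ldots \cup F_k$. There are at most $2^8$ such functions per clause,
however many cofactors were added. Map each variable of $\Val(\cert^*,K_0)$ to a
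variable naming the function that it computes.

The resulting CNF has $O(N)$ variables and width at most four. The images of the
defining clauses are true for all assignments to the edges. For $D \in G_N$, the
image of the unit $\bar t_D^{\,m}$ expresses $D$, so it follows from one vertex
constraint. By Lemma~\ref{lem:tseitin}(b), this CNF, and hence
$\Val(\cert^*,K_0)$, requires $2^{\Omega(N)} = n^{\Omega(k)}$ lines. \qed
\end{proof}

Theorems~\ref{thm:cofactor} and~\ref{thm:tight} determine the exponent up to a
constant factor. If every extension variable has its own block, that is, for
$k=h$, we obtain a formula $\Lambda_N := \Lambda(G_N,\pi_N,h)$ with $O(N)$
variables and clauses. The last proof shows that every expansion of its
certificate requires $2^{\Omega(N)}$ lines.

The certificate of $\Lambda_N$ has constant depth. No other extraction procedure
can make resolution validation easy while keeping the depth constant.

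\begin{proposition}
For every $d$ there is $\delta>0$ such that the following holds for large $N$.
Let $\cert$ be any circuit of depth $d$, with conjunctions and disjunctions of
unbounded fan-in, that computes the Skolem functions of $\Lambda_N$. Then
$\cert$ and any resolution validation of it have total size at least
$2^{N^\delta}$.
\end{proposition}
\begin{proof}
Let $S$ be the total size. Fix the inputs outside $X$ to $0$ and replace each
gate by the formula obtained by unfolding it. These formulas have depth at most
$d$ and size $S^{O(d)}$, and the defining clauses become tautologies with
immediate Frege proofs. Write $\theta_D$ for the formula that replaces the
output for $t_D$. The validation yields Frege proofs of
$\bigvee_{D \in G_N} \theta_D$ and of $\neg\theta_D \vee \bar l$ for all
$l \in D \in G_N$. From the axiom $D$ we then derive $\neg\theta_D$. Together
this refutes $G_N$ in depth $O(d)$ and size $S^{O(d)}$. Ben-Sasson~\cite{BS02}
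proved that, for each fixed depth, Frege refutations of Tseitin formulas on
3-regular expanders with $N$ vertices have size $2^{N^{\Omega(1)}}$. \qed
\end{proof}


\section{Conclusion}

Admitting universal reduction in redundancy checks leaves the extraction of
Skolem functions unchanged, but raises the strength needed to validate them from
resolution to extended resolution. The gap appears with four quantifier blocks
and a single use of QBF unit propagation, and no successful elimination order
avoids it on our formulas. Adding cofactors closes the gap for a fixed number of
blocks, with an exponent that is linear in that number.

A workflow for $\qratp$ that needs a polynomial guarantee can check the $\qratp$
proof directly, or emit the ER validation of Theorem~\ref{thm:upper}(b) along
with the certificate. Our formulas are crafted, and we have not measured whether
certificates from applications show the same effect. It also remains open
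whether the lower bound holds for formulas that are solved by \emph{every}
maximal sequence of elimination steps.


\appendix

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:tseitin}}

A \emph{2-lift} of a graph replaces each vertex by two copies, and each edge by
a perfect matching between the copies of its endpoints. Following an approach of
Bilu and Linial~\cite{BL06}, Marcus, Spielman, and
Srivastava~\cite[Theorem~5.5 and its proof]{MSS15} showed that there are
3-regular graphs $H_0 = K_{3,3}, H_1, H_2, \ldots$, each a 2-lift of the
previous one, whose second largest adjacency eigenvalue is at most $2\sqrt 2$.
The graph $H_i$ has $N = 6 \cdot 2^i$ vertices. By the eigenvalue bound, at
least $(3-2\sqrt 2)\,|U|\,(N-|U|)/N$ edges leave each vertex set $U$. In
particular $H_i$ is connected. Let $G_N$ be a Tseitin formula on $H_i$.

\begin{proof}[of part (a)]
For $j = i-1, \ldots, 0$ we derive a Tseitin formula on $H_j$ from the one on
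$H_{j+1}$. For each edge $e$ of $H_j$, let $a$ and $b$ be the variables of its
two lifts. Define $x_e$ as $a \oplus b$ by the three extensions
$y \leftrightarrow a \wedge b$, $y' \leftrightarrow \bar a \wedge \bar b$, and
$x_e \leftrightarrow \bar y \wedge \bar y'$. Give each vertex $v$ of $H_j$ the
sum modulo~2 of the bits of its two copies. The total remains odd.

Every edge at $v$ has one lift at each copy of $v$. Hence the constraint of $v$
is the sum of the constraints of its copies. It follows from these two
constraints and the definitions for three edges, which involve a constant number
of variables. So its clauses, or subclauses of them, have resolution derivations
of constant length. The Tseitin formula on $H_0$ has a refutation of constant
length. Since the sizes of the graphs decrease geometrically, the total length
is $O(N)$. The number of extension variables is $27(2^i-1) \geq N$. \qed
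\end{proof}

\begin{proof}[of part (b)]
We use the width method of Ben-Sasson and Wigderson~\cite{BW01}. Read each
clause $L$ of a refutation of $F$ as a function of the edge variables, and let
$\mu(L)$ be the least number of vertices whose constraints imply $L$. Initial
clauses have $\mu \leq 1$. The value of a resolvent is at most the sum of the
values of its premises. The empty clause has $\mu = N$, since in a connected
graph every proper subset of the constraints is satisfiable. Therefore some line
$L$ has $N/3 < \mu(L) \leq 2N/3$. Let $U$ be a set of $\mu(L)$ vertices whose
constraints imply $L$.

Let $e$ be an edge that leaves $U$ at a vertex $v \in U$. By minimality, some
assignment satisfies the constraints of $U \setminus \{v\}$ and falsifies $L$.
It must violate the constraint of $v$. Flipping $e$ satisfies all constraints of
$U$ and thus makes $L$ true. So some function named in $L$ depends on $e$. There
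are $\Omega(N)$ such edges and each function depends on at most three, so $L$
has width $\Omega(N)$.

By~\cite{BW01}, if every resolution refutation of a CNF with $n$ variables and
width $w_0$ contains a clause of width at least $w \geq w_0$, then every
refutation has $2^{\Omega((w-w_0)^2/n)}$ lines. With $n = O(N)$ and $w_0 \leq 4$
this is $2^{\Omega(N)}$. \qed
\end{proof}

\end{document}
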